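# Making Any Black Box Learner Transparent by Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that any agnostic learning algorithm, used only as a black box, can be converted in polynomial time into a weighted empirical risk minimizer whose outputs lie in a fixed convex class of small Rademacher complexity. The converted learner accepts arbitrary costs, including costs computed from the data, and its generalization bound does not depend on how often the sample is reused. If the black box has a leave-one-out guarantee, the conversion loses only logarithmic factors in accuracy. If it is guaranteed only on independent examples, the conversion also needs $O(1/\varepsilon)$ times as many examples, and this is unavoidable in general. Both results follow from one theorem: any algorithm that certifies an upper bound on the maximum of a random linear function is matched, up to a logarithmic factor, by a cutting-plane algorithm. The same algorithm works for every bounded subgaussian noise distribution, with or without independence.

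## 1 Introduction

Cost-sensitive learning, boosting and learning under constraints all call a classifier learner with weights on the examples. The weights are often computed from the examples themselves. This is safe if the learner minimizes weighted error over a class of small Rademacher complexity, because one uniform convergence bound then covers every call. An efficient learner need not have this form. It may be improper, memorize its input, and behave arbitrarily on samples that are not independent.

Zadrozny, Langford and Abe [20] distinguished a *transparent box*, which can be given the weights, from a *black box*, which can only be given a sample. They found that resampling with replacement can make a black box overfit badly, traced this to duplicates, and restored independence by rejection sampling. Their guarantee requires costs that are fixed in advance. As they note, it does not even cover a data-dependent normalizing constant. We ask whether the distinction is necessary: can every black box be made transparent, efficiently and without losing its accuracy?

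Earlier work bears on this question in three ways. The first is sample compression and the converse of Occam's razor [12, 16]. A learner run with fixed coins on $m$ labeled points chosen from $n$ has at most $(2n)^m$ outputs. This gives uniform convergence at rate $\sqrt{m\log n/n}$, a polynomial loss. The second is the design of convex relaxations for particular classes. A tractable relaxation of small complexity yields estimators [6], online learners [15], refutation algorithms [4], and guarantees for all subgaussian distributions [8]. This work starts from a relaxation, and we want to obtain one. The third relates learning to other tasks. Proper batch learners give transductive online learners [10], and improper learning is equivalent to refuting random labels [7, 11, 19]. The reduction in [11] raises the sample size from $m$ to $O(m^3/\varepsilon^2)$.

Our conversion has three properties that these do not provide together: (1) it applies to an arbitrary learner or refutation algorithm; (2) it supports every convex objective, with one uniform convergence bound for all calls; and (3) its accuracy is optimal up to logarithmic factors. Table 1 gives the rates.

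| Guarantee of the black box | By compression | This paper |
|---|---|---|
| Excess error $\sqrt{d/m}$ on $m$ independent examples | $(d/n)^{1/4}$ | $(d/n)^{1/3}$ |
| The same, in the leave-one-out sense | $(d/n)^{1/4}$ | $(d/n)^{1/2}$ |
| Refutes correlation $\alpha$ on $n$ random labels | does not apply | $\alpha+n^{-1/2}$ |

*Table 1. Optimization error plus Rademacher complexity on $n$ points, ignoring logarithms.*

The method uses rejection sampling in a new way. To decide whether a vector of predictions $g$ belongs to the relaxation, we try to teach $g$ to a sequential predictor built from the black box. Each label is accepted with probability proportional to the predictor's current error. If teaching fails, the labels form a hyperplane that separates $g$ from the class. If it succeeds at every acceptance rate, then $g$ has a short description at every level of accuracy, and chaining bounds the complexity of all such $g$.

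## 2 Theory and Methods

### 2.1 Transparent Box: Relaxations

A classifier is a function $h:X\to[-1,1]$, whose value is the mean of a random label in $\{\pm1\}$. Its cost on an example $(x,y,c)$ is $c(1-yh(x))/2$. We fix points $x_1,\dots,x_n$ and identify a nonempty class $H$ with its vectors of predictions on them. Minimizing total cost then means maximizing $\langle u,h\rangle$, where $u_i=c_iy_i$.

Most of the argument needs only that $H$ lies in the Euclidean ball $B=\{g\in\mathbb R^n:\|g\|\le\sqrt n\}$. Any bounded set can be scaled to do so.

**Definition 2.1.** A random vector $\xi\in[-1,1]^n$ is *tame* if $E\,e^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for all $a\in\mathbb R^n$. The *width* of $K\subset B$ is
$$\sup_{\xi\text{ tame}}\ \frac1n\,E\sup_{g\in K}\langle\xi,g\rangle .$$

Independent fair signs are tame, so the width is an upper bound on the Rademacher complexity.

**Definition 2.2.** A *checker* for $H\subset B$ is a deterministic procedure which, given $g\in B$, either accepts or returns a *cut*: a vector $y\in\{\pm1\}^n$ with $\langle y,g-h\rangle\ge\sqrt n$ for all $h\in H$. Its *relaxation* $K$ is the convex hull of the accepted points.

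No point of $H$ can be cut, so $H\subset K$. Section 3.1 shows how a checker performs weighted risk minimization with outputs in $K$.

**Definition 2.3.** A learner $A$ has *deficit* $\varepsilon_0$ at size $m$ if, for every finitely supported distribution $P$ on $X\times\{\pm1\}$,
$$E_{S\sim P^m}E_{(x,y)\sim P}[y\,A(S)(x)]\ \ge\ \sup_{h\in H}E_P[y\,h(x)]-\varepsilon_0 .$$
It has *leave-one-out deficit* $\varepsilon_0$ at size $n$ if, for every labeled sequence $S$ of length $n$,
$$\frac1n\sum_i E[y_i\,A(S_{-i})(x_i)]\ \ge\ \sup_{h\in H}\frac1n\sum_i y_ih(x_i)-\varepsilon_0 ,$$
where $S_{-i}$ omits example $i$. Expectations include the coins of $A$.

The deficit is twice the expected excess error. The outputs of $A$ need not lie in $H$.

**Theorem 2.1.** *(Transparency Theorem) Suppose that either $A$ has deficit $\varepsilon_0$ at size $m$ and $n\ge2m/\varepsilon_0$, or $A$ has leave-one-out deficit $\varepsilon_0$ at size $n$. Let*
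$$\varepsilon=2\varepsilon_0+3\sqrt{\ln(14/\varepsilon_0)/n}\le1/2 .$$
*Given any unlabeled points $x_1,\dots,x_n$, one can construct, with probability at least $1-\delta$, a checker for $H$ whose relaxation has width at most $50\,\varepsilon\lceil\log_2(1/\varepsilon)\rceil$. The construction and each use of the checker take $\mathrm{poly}(n,1/\varepsilon_0,\log(1/\delta))$ steps, calls to $A$ and evaluations of its outputs.*

We derive this from a theorem that does not mention learning.

**Definition 2.4.** For $\alpha\ge0$ and $\rho>0$, an *$(\alpha,\rho)$-certifier* for $H$ is a set $G\subset\{\pm1\}^n$, given by a membership test, such that $|G|\ge\rho2^n$ and $\langle\sigma,h\rangle\le\alpha n$ for all $\sigma\in G$ and $h\in H$.

Thus $G$ is the set of inputs on which some refutation algorithm succeeds.

**Theorem 2.2.** *(Relaxation Theorem) Let $G$ be an $(\alpha,\rho)$-certifier for $H\subset B$, and let*
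$$\varepsilon=\alpha+3\sqrt{\ln(2/\rho)/n}\le1/2 .$$
*One can construct, with probability at least $1-\delta$, a checker for $H$ whose relaxation has width at most $50\,\varepsilon\lceil\log_2(1/\varepsilon)\rceil$. The construction and each use of the checker take $\mathrm{poly}(n,1/\rho,\log(1/\delta))$ steps and membership tests.*

The difficulty is efficiency. The inequalities $\langle\sigma,g\rangle\le\alpha n$ for $\sigma\in G$ already define a small convex set. But $G$ is arbitrary, and a random member of $G$ is nearly orthogonal to any given $g$, so direct sampling does not find a violated inequality.

### 2.2 Black Box: From Learners to Certifiers

The first step is the usual passage from learning to refutation [7, 11]. The factor $1/\varepsilon_0$ is the one that arises in passing from PAC to transductive learning [2].

**Lemma 2.3.** *(Certification) Under either hypothesis of Theorem 2.1, one can construct a $(2\varepsilon_0,\varepsilon_0/7)$-certifier with probability at least $1-\delta$, within the stated resources.*

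*Proof.* In the first case, a *trial* consists of $m$ independent uniform indices and coins for $A$. Its value at $\sigma$ is $\frac1n\sum_i\sigma_if(x_i)$, where $f$ is the output of $A$ on the indexed points, labeled by $\sigma$. In the second case, a trial consists of coins for $A$, and its value is the leave-one-out average for the labels $\sigma$.

Fix $k=\lceil32(n+\ln(1/\delta))/\varepsilon_0^2\rceil$ independent trials. Let $F(\sigma)\in[-1,1]$ be their mean value, and put $G=\{\sigma:F(\sigma)\le3\varepsilon_0/4\}$.

If $\langle\sigma,h\rangle>2\varepsilon_0n$ for some $h\in H$, then a trial has expected value greater than $\varepsilon_0$ at $\sigma$. By Hoeffding's inequality, $\sigma\in G$ with probability at most $e^{-k\varepsilon_0^2/32}\le\delta2^{-n}$. A union bound excludes all such $\sigma$.

Now hold the trials fixed and let $\sigma$ be uniform. A label not shown to $A$ is independent of its output. Hence $EF\le m/n\le\varepsilon_0/2$ in the first case, and $EF=0$ in the second. Markov's inequality for $F+1$ gives
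$$\Pr[\sigma\in G]\ge\frac{\varepsilon_0/4}{1+3\varepsilon_0/4}\ge\frac{\varepsilon_0}7. \qquad\square$$

Lemma 2.3 and Theorem 2.2, each applied with $\delta/2$, prove Theorem 2.1. The condition $n\ge2m/\varepsilon_0$ is used only to limit what $A$ gains by being tested on points it has already seen.

### 2.3 From Certifiers to Relaxations

This section proves Theorem 2.2. We will use that $\varepsilon\sqrt n\ge3\sqrt{\ln2}>2$.

#### 2.3.1 A sequential predictor

We first build a predictor by steering an arbitrary label string into $G$. Steering by estimated conditional probabilities is due to Etesami, Mahloujifar and Mahmoody [9]. The quadratic charge for a flip comes from the concentration proofs of Talagrand and Marton [13, 18]. Prediction by a difference of potentials is standard; see [15].

**Lemma 2.4.** *(Prediction) With probability at least $1-\delta/2$, one can construct a deterministic, efficiently computable map $p:\{\pm1\}^n\to[-\sqrt n,\sqrt n]^n$ such that $p_t(y)$ depends only on $y_1,\dots,y_{t-1}$, and*
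$$\langle y,h-p(y)\rangle\le\varepsilon n\qquad\text{for all }y\in\{\pm1\}^n,\ h\in H. \tag{1}$$

*Proof.* Put $\lambda=\ln(2/\rho)$, $\Lambda=\sqrt{n/\lambda}$ and $\kappa=2n/\rho$. Then $1\le\Lambda\le2\sqrt n$. Define
$$W(q)=\begin{cases}e^{\kappa(q-\rho/2)}/\kappa,&q\le\rho/2,\\ q-\rho/2+1/\kappa,&q\ge\rho/2.\end{cases}$$
This function is convex and increasing, and $\ln W$ is $\kappa$-Lipschitz. Also $W(0)\le e^{-n}$, $W(\rho)\ge\rho/2$ and $W(1)\le1$.

For a sign string $\tau$ of length at most $n$, let $q(\tau)$ be the fraction of its completions that lie in $G$, and let $L(\tau)=-\ln W(q(\tau))$. Then $L(\emptyset)\le\lambda$, and convexity gives
$$e^{-L(\tau)}\le\tfrac12\big(e^{-L(\tau+)}+e^{-L(\tau-)}\big). \tag{2}$$
On complete strings, $L\ge0$ inside $G$ and $L\ge n$ outside. Since $\langle\sigma,h\rangle\le n$ always,
$$\langle\sigma,h\rangle\le\alpha n+\Lambda L(\sigma)\qquad\text{for all }\sigma\in\{\pm1\}^n,\ h\in H. \tag{3}$$

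Estimate $q$ using one fixed list of polynomially many random completions. By Hoeffding's inequality and a union bound over fewer than $2^{n+1}$ strings, with probability $1-\delta/4$ we obtain a computable $\ell$ with $|\ell-L|\le\zeta=1/(16n)$ everywhere.

Given $y$, generate a random string $\sigma$ from left to right. At step $t$, let $\tau$ be the part already generated. For each sign $b$, with opposite sign $\bar b$, put
$$\pi_b=\min\big\{1,\tfrac12\max\{0,\ell(\tau b)-\ell(\tau\bar b)\}\big\},\qquad v_b=(1-\pi_b)\ell(\tau b)+\pi_b\ell(\tau\bar b)+\pi_b^2 .$$
Set $\sigma_t=-y_t$ with probability $\Pi_t=\pi_{y_t}$, and $\sigma_t=y_t$ otherwise.

Let $\mu$ be the mean of $\ell(\tau+)$ and $\ell(\tau-)$, let $a$ be their absolute difference, and let $\pi=\min\{1,a/2\}$. Then
$$\tfrac12(v_++v_-)=\mu-\tfrac12(\pi a-\pi^2),\qquad |v_+-v_-|=(1-\pi)a+\pi^2\le1 .$$
We have $\frac12(\pi a-\pi^2)\ge\ln\cosh(a/2)$, because both sides vanish at $a=0$ and their derivatives are $\pi/2$ and $\frac12\tanh(a/2)$. Using (2),
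$$\tfrac12(v_++v_-)\le\mu-\ln\cosh(a/2)=-\ln\frac{e^{-\ell(\tau+)}+e^{-\ell(\tau-)}}2\le\ell(\tau)+2\zeta .$$
With $r_t=\frac12(v_+-v_-)$, this says that
$$E[\ell(\tau\sigma_t)\mid\tau]+\Pi_t^2=v_{y_t}\le\ell(\tau)+2\zeta+y_tr_t .$$
Take expectations and sum over $t$. Since $(2n+2)\zeta\le1/4$,
$$EL(\sigma)+\sum_tE\,\Pi_t^2\le\lambda+\tfrac14+\sum_ty_t\,Er_t. \tag{4}$$

Next, $y_t-E\sigma_t=2y_tE\,\Pi_t$, and $2|h_t|\Pi_t\le\Lambda\Pi_t^2+h_t^2/\Lambda$. So (3) and (4) give
$$\begin{aligned}\langle y,h\rangle&\le\alpha n+\Lambda\,EL(\sigma)+\Lambda\sum_tE\,\Pi_t^2+n/\Lambda\\&\le\alpha n+2\sqrt{n\lambda}+\Lambda/4+\sum_ty_t\,\Lambda Er_t .\end{aligned}$$

The number $\Lambda Er_t$ depends only on $y_1,\dots,y_{t-1}$, and $|\Lambda r_t|\le\sqrt n$. Let $p_t(y)$ be the mean of $\Lambda r_t$ over a fixed list of polynomially many simulations. With probability $1-\delta/4$, it is within $1/(4\sqrt n)$ of $\Lambda Er_t$ for all prefixes, again by Hoeffding's inequality and a union bound. Finally $\Lambda/4+\sqrt n/4\le\sqrt{n\lambda}$, which gives (1). $\square$

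The predictor is not yet a transparent box, because its range can be large. For example, take $H=\{0\}$. Predict $0$ on the first half of the sequence. On the second half, repeat the labels of the first half until a mistake occurs, and then return to $0$. This satisfies (1) with right-hand side $1$. Yet it can be made to output any sign pattern on the second half, so its range has width at least $1/2$.

#### 2.3.2 Residual-proportionate rejection sampling

By (1), each string $y$ supplies a linear inequality that holds on $H$. We search for one that $g$ violates as follows.

**Teach**(vector $g$, rate $s$)

1. **For** $t=1$ **to** $n$ **do**

   (a) Let $e_t=g_t-p_t(y)$.

   (b) With probability $\min\{1,s|e_t|\}$, set $y_t=\mathrm{sign}(e_t)$. Otherwise let $y_t$ be a fair sign.

2. **Output** $y$.

Define the *gain* $\Gamma_s(g)=E\langle y,g-p(y)\rangle$, where $y$ is the output of Teach$(g,s)$. For $v\in\mathbb R^n$, let
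$$\phi_s(v)=\sum_t\min\{sv_t^2,|v_t|\}.$$
This is nondecreasing in $s$. The function $x\mapsto\min\{\sqrt s\,x,\sqrt x\}$ is increasing and concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. Therefore
$$\phi_s(v\pm v')\le2\phi_s(v)+2\phi_s(v'). \tag{5}$$

The gain controls both the predictor's error and the information that the labels carry about $g$.

**Lemma 2.5.** *(Gain) Let $y$ be the output of Teach$(g,s)$. Then $E\,\phi_s(g-p(y))=\Gamma_s(g)$, and the Kullback–Leibler divergence of the law of $y$ from the uniform law is at most $s\,\Gamma_s(g)$.*

*Proof.* Given the past, $y_t$ has mean $b_t=\mathrm{sign}(e_t)\min\{1,s|e_t|\}$. Thus $b_te_t=\min\{se_t^2,|e_t|\}$, and summing gives the first claim. A sign with mean $b_t$ has divergence at most $b_t^2$ from a fair sign, and $b_t^2\le s\,b_te_t$. The chain rule gives the second claim. $\square$

#### 2.3.3 Width of the vectors that can be taught

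Let $J=\lceil\log_2(1/\varepsilon)\rceil\ge1$. We use the rates $s=2^{-J},2^{-J+1},\dots,2^J$. A *grid point* is a point of $B$ whose coordinates are multiples of $2^{-J-1}$. Put $R=3\varepsilon n$, and let $K_0$ be the set of grid points $g$ with $\Gamma_s(g)\le R$ at every rate.

We bound the width of $K_0$ by chaining information bounds, in the manner of [1, 3].

**Lemma 2.6.** *(Width) The width of $K_0$ is at most $(33J+13.5)\,\varepsilon$.*

*Proof.* Let $\xi$ be tame. Suppose that $Y$ takes values in a finite set and that, for every value of $\xi$, the conditional law of $Y$ has divergence at most $I$ from uniform. We claim that every vector $\Delta$ determined by $Y$ satisfies
$$E\langle\xi,\Delta\rangle\le\frac I{2s}+E\,\phi_s(\Delta). \tag{6}$$

Let $a$ agree with $\Delta$ where $|\Delta_t|\le1/s$ and be zero elsewhere. Put $f=2s\langle\xi,a\rangle-2s^2\|a\|^2$. If $Y$ were uniform and independent of $\xi$, tameness would give $Ee^f\le1$. The true joint law has divergence at most $I$ from that product law, so the Donsker–Varadhan inequality gives $Ef\le I$. Hence $E\langle\xi,a\rangle\le I/(2s)+sE\|a\|^2$. Also $\langle\xi,\Delta-a\rangle\le\|\Delta-a\|_1$. Since $s\|a\|^2+\|\Delta-a\|_1=\phi_s(\Delta)$, this proves (6).

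Now let $g=g(\xi)$ maximize $\langle\xi,g\rangle$ over the finite set $K_0$. Given $\xi$, run Teach$(g,s)$ independently at each rate. Call the output $y^s$, and put $p^s=p(y^s)$. By Lemma 2.5, conditionally on $\xi$, the divergence of $y^s$ from uniform is at most $sR$, and $E\,\phi_s(g-p^s)\le R$. With $s_0=2^{-J}\le\varepsilon$ and $s_1=2^J\ge1/\varepsilon$, write
$$g=p^{s_0}+\sum_{s_0\le s<s_1}(p^{2s}-p^s)+(g-p^{s_1}).$$

For the first term, use (6) with $Y=y^{s_0}$ and $I=s_0R$. By (5) and $\phi_{s_0}(g)\le s_0n$,
$$E\langle\xi,p^{s_0}\rangle\le R/2+2\varepsilon n+2R=9.5\,\varepsilon n .$$

For each of the $2J$ differences, use (6) with $Y=(y^s,y^{2s})$ and $I=3sR$. By (5),
$$E\langle\xi,p^{2s}-p^s\rangle\le\tfrac32R+2E\,\phi_s(g-p^s)+2E\,\phi_{2s}(g-p^{2s})\le16.5\,\varepsilon n .$$

For the last term, use $\|v\|_1\le\phi_{s_1}(v)+n/s_1$ to get
$$E\langle\xi,g-p^{s_1}\rangle\le E\|g-p^{s_1}\|_1\le4\varepsilon n .$$
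Adding these bounds proves the lemma. $\square$

#### 2.3.4 The checker

Draw $k=\lceil n(n\ln(4n+1)+\ln(2/\delta))\rceil$ independent random tapes for Teach, and keep them fixed.

**Check**(vector $g$)

1. Round each coordinate of $g$ toward zero, giving a grid point $\tilde g$.
2. **For** each rate $s$ and each tape **do**

   (a) Let $y=$ Teach$(\tilde g,s)$.

   (b) If $\langle y,\tilde g-p(y)\rangle>2\varepsilon n$, **return** the cut $y$.

3. **Accept.**

*Proof of Theorem 2.2.* Assume (1). Rounding gives $\|g-\tilde g\|_1\le\varepsilon n/2$. So a returned $y$ satisfies, for every $h\in H$,
$$\langle y,g-h\rangle>2\varepsilon n-\varepsilon n-\varepsilon n/2\ge\sqrt n ,$$
and is a cut.

Let $\tilde g$ be a grid point outside $K_0$. At some rate, the variable $\langle y,\tilde g-p(y)\rangle$ has mean greater than $3\varepsilon n$. It is at most $2n^{3/2}$, so it exceeds $2\varepsilon n$ with probability greater than $\varepsilon/(2\sqrt n)>1/n$. All $k$ tapes therefore fail with probability at most $e^{-k/n}$.

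The mesh of the grid exceeds $\varepsilon/4>1/(2\sqrt n)$, so there are at most $(4n+1)^n$ grid points. With probability at least $1-\delta/2$, therefore, every accepted $g$ has $\tilde g\in K_0$.

Rounding adds at most $\varepsilon/2$ to the width, and taking the convex hull adds nothing. By Lemma 2.6 the width is at most $(33J+14)\varepsilon\le50J\varepsilon$. Each use of Check evaluates $p$ polynomially many times. $\square$

## 3 Consequences and Limits

In Sections 3.1 and 3.2 we fix a checker whose relaxation $K$ has width $w$. We let $C=[-1,1]^n$ when $H$ is a class of classifiers, and $C=B$ otherwise.

### 3.1 Optimizing with arbitrary weights

**Theorem 3.1.** *(Optimization) Let $f$ be a convex function on $C$, given by its values and by subgradients of norm at most $1$. Suppose we are also given a list of linear inequalities, with unit normals, that hold on $H$. For $0<\eta\le1$, using $\lfloor n/\eta^2\rfloor+1$ calls to the checker, one can find $g\in K\cap C$ that violates no inequality by more than $\eta$ and satisfies*
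$$f(g)\le\inf_{h\in\mathrm{conv}H}f(h)+\eta .$$

*Proof.* We use Polyak's switching method [14], starting at $g=0$. If the checker returns a cut $y$, let $v=y/\sqrt n$. Otherwise, if some inequality is violated by more than $\eta$, let $v$ be its normal. Otherwise record $g$ and let $v$ be a subgradient of $f$. Replace $g$ by the projection of $g-\eta v$ onto $C$, and repeat. Return the best recorded point.

Fix $h\in\mathrm{conv}H$, and suppose that no recorded point has value at most $f(h)+\eta$. Then every step has $\|v\|\le1$ and $\langle v,g-h\rangle\ge\eta$, so it reduces $\|g-h\|^2$ by at least $\eta^2$. This quantity starts at no more than $n$, a contradiction. $\square$

In particular, we can simulate a weighted risk minimizer for a class between $H$ and $K$.

**Corollary 3.2.** *(Weighted Risk Minimization) Let $u^1,u^2,\dots$ be signed cost vectors, scaled to norm $1$ and chosen adaptively in any manner. One can answer them in turn with $g^1,g^2,\dots\in K\cap C$, so that each $g^j$ maximizes $\langle u^j,\cdot\rangle$ to within $2\eta$ over the single class $H\cup\{g^1,g^2,\dots\}$.*

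*Proof.* For query $j$, apply Theorem 3.1 to $f(g)=-\langle u^j,g\rangle$ with the inequalities $\langle u^i,g\rangle\le\langle u^i,g^i\rangle+\eta$ for $i<j$. These hold on $H$ by induction. Answer with the best point for $u^j$ among the new point and the earlier answers. Then $g^j$ is within $\eta$ of optimal on $H$ and is at least as good as every earlier answer. No later point beats it by more than $2\eta$. $\square$

### 3.2 Reused samples and dependent noise

Fix any $n$ examples with costs in $[0,Z]$, and build the checker from their unlabeled points. Assign each example to a training part or a test part by an independent fair coin. Let $\mathrm{Train}(g)$ and $\mathrm{Test}(g)$ be $2/n$ times the total cost of $g$ on the two parts.

**Corollary 3.3.** *(Reuse) The quantity $\sup_{g\in K\cap C}(\mathrm{Test}(g)-\mathrm{Train}(g))$ has expectation at most $Zw$. With probability at least $1-\delta$, it is at most $Zw+Z\sqrt{8\ln(1/\delta)/n}$.*

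*Proof.* Let $\sigma_i=1$ on test examples and $\sigma_i=-1$ on training examples. The difference equals $\frac1n\sum_i\sigma_ic_i(1-y_ig_i)$. The sum $\sum_i\sigma_ic_i$ has mean zero, and the vector $(-\sigma_ic_iy_i/Z)_i$ is tame. This bounds the expectation. One coin changes the supremum by at most $4Z/n$, so McDiarmid's inequality gives the rest. $\square$

A procedure may therefore inspect the training labels, duplicate examples, choose weights in any way, make any number of calls, and average the answers. The same bound covers all of it.

Such a procedure also classifies new points. Insert the new point as a test example at a uniformly random position, run the construction and the procedure, and read off that coordinate. If the examples are independent and identically distributed, the expected cost of this prediction equals $E\,\mathrm{Test}(g)$. This is at most $E\,\mathrm{Train}(g)+Z(w+\delta)$, where $\delta$ is the failure probability of the construction.

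**Corollary 3.4.** *(Universality) For $u\in[-1,1]^n$, let $g(u)$ be the output of Theorem 3.1 for $f(g)=-\langle u,g\rangle/\sqrt n$ and $\eta=1/\sqrt n$. Put $U(u)=\langle u,g(u)\rangle+1$.*

*(i) $U(u)\ge\sup_{h\in H}\langle u,h\rangle$ for every $u$, and $E\,U(\xi)\le wn+1$ for every tame $\xi$.*

*(ii) If $u$ is random with mean $\theta$, and $(u-\theta)/M$ is tame, then*
$$E\langle\theta,g(u)\rangle\ge\sup_{h\in H}\langle\theta,h\rangle-Mwn-1 .$$

*Proof.* Part (i) follows from Theorem 3.1 and $g(u)\in K$. For (ii), every $h\in H$ satisfies
$$\langle\theta,h-g(u)\rangle\le1+\langle u-\theta,g(u)\rangle-\langle u-\theta,h\rangle .$$
Take expectations. $\square$

By (i), an algorithm that refutes an inverse polynomial fraction of uniform sign strings yields a single algorithm that works for all tame distributions. This includes distributions on whose support the original algorithm never succeeds. A transfer to subgaussian distributions was known for sum-of-squares certificates, where convexity is available from the start [8]. By (ii), a learner guaranteed only on independent examples yields one that tolerates dependent subgaussian noise in the labels and costs.

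### 3.3 What cannot be improved

**The logarithm is the only loss in Theorem 2.2.** Fix $h\in H$ and let $\sigma$ be uniform. Apply Markov's inequality to $U(\sigma)-\langle\sigma,h\rangle\ge0$ and Chebyshev's inequality to $\langle\sigma,h\rangle$. They show that $U(\sigma)=O(wn+\sqrt n)$ with probability at least $1/2$. A checker of width $w$ thus gives back an $(O(w+n^{-1/2}),1/2)$-certifier.

**The extra examples in Theorem 2.1 are needed.** For a learner with deficit $\sqrt{d/m}$, the theorem allows $m$ of order $d^{1/3}n^{2/3}$. This gives the first row of Table 1. Its exponent is optimal, whatever the running time.

**Theorem 3.5.** *(Price of Duplicates) For $n\ge2d$, there is a class on $n$ points that has a learner with deficit $\sqrt{d/m}$ at every size $m\le n$, although every relaxation of the class has width at least $(2d/n)^{1/3}$.*

*Proof.* Let $\beta=(2d/n)^{1/3}$ and $H=\{-\beta,\beta\}^n$, which has Rademacher complexity $\beta$. The learner repeats the first label it saw at each point, and predicts $0$ at unseen points.

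Let $P_x$ be the probability of $x$, and let $\theta_x=P_xE[y\mid x]$. The point $x$ is seen with probability $1-(1-P_x)^m\ge mP_x/(1+mP_x)$. By the Cauchy–Schwarz inequality, the learner's expected correlation is at least
$$\sum_x\frac{\theta_x^2}{P_x+1/m}\ge\frac{\|\theta\|_1^2}{1+n/m}\ge\frac m{2n}\|\theta\|_1^2 .$$
The best correlation in $H$ is $\beta\|\theta\|_1$, and $\|\theta\|_1\le1$. So the deficit is at most
$$\min\{\beta,\ \beta^2n/(2m)\}\le\sqrt{\beta^3n/(2m)}=\sqrt{d/m}. \qquad\square$$

**One cannot require exact optimization over all of $K$.** Our outputs lie in $K$ and compete with $H$. An exact optimizer over $K$ would compute the convex function $u\mapsto\sup_{g\in K}\langle u,g\rangle$. No black box construction from a certifier can do this.

**Theorem 3.6.** *(No Exact Convex Bound) There is $c>0$ such that the following holds for large $n$ and $\alpha=n^{-1/4}$. No procedure making at most $e^{c\sqrt n}$ membership tests per evaluation can, for every $H\subset B$ and every $(\alpha,1/2)$-certifier for $H$, compute with probability $0.9$ a convex function $N$ on $[-1,1]^n$ such that $N(u)\ge\sup_{h\in H}\langle u,h\rangle$ for all $u$, and $E\,N(\sigma)\le n/10$ for uniform signs $\sigma$.*

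*Proof.* Draw $h$ uniformly from $\{\pm1\}^n$. Let $u^1,\dots,u^n$ be independent noisy copies of $h$, each sign being flipped independently with probability $1/4$. Let $\bar u$ be their mean. Since $E\|\bar u-h/2\|_1\le\sqrt n$, we have $\|\bar u-h/2\|_1\le\alpha n/2$ with probability $1-o(1)$. Define
$$G_0=\{\pm1\}^n,\qquad G_1=\{\sigma:\langle\sigma,h\rangle\le\alpha n\},$$
$$G_2=G_1\cup\{\sigma:\langle\sigma,u^j-h/2\rangle>\alpha n\text{ for some }j\}.$$
The sets $G_0$ and $G_2$ are certifiers for $\{0\}$, and $G_1$ is a certifier for $\{h\}$. Let $N_i$ be the function computed from $G_i$, with the same coins in all three cases. The next two paragraphs use Hoeffding's inequality and a union bound over the queries and over $j$. For small $c$, their conclusions hold with probability $1-o(1)$.

The queries made in computing $N_0(u^j)$ depend only on $u^j$ and the coins. Given these, $h$ has independent coordinates and mean $u^j/2$. So every query satisfies $\langle\sigma,h-u^j/2\rangle\le\alpha n/4$. If such a query is outside $G_1$, then $\langle\sigma,u^j-h/2\rangle\ge\frac32\langle\sigma,h\rangle-\alpha n/2>\alpha n$. All the queries thus lie in $G_2$, and $N_2(u^j)=N_0(u^j)$ for every $j$.

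The queries made in computing $N_1(\bar u)$ depend only on $\bar u$, $h$ and the coins. Given these, each $u^j$ has independent coordinates and mean $\bar u$. So every query satisfies $\langle\sigma,u^j-\bar u\rangle\le\alpha n/2$ for all $j$, and $G_1$ and $G_2$ agree on it. Hence $N_2(\bar u)=N_1(\bar u)$.

Each $u^j$ is uniform, and a successful $N_0$ is nonnegative. By Markov's inequality, the probability that $N_0$ succeeds and $\frac1n\sum_jN_0(u^j)>0.4n$ is at most $1/4$. So with probability at least $1-0.3-0.25-o(1)$, all three runs succeed and
$$N_2(\bar u)\ge\langle\bar u,h\rangle\ge\tfrac12(1-\alpha)n>0.4n\ge\frac1n\sum_jN_2(u^j).$$
This contradicts the convexity of $N_2$. $\square$

## 4 Discussion

A black box learner can do the work of a weighted empirical risk minimizer. The only polynomial statistical cost comes from the cause identified in [20], repeated examples, and it disappears under a leave-one-out guarantee. The Relaxation Theorem extends this beyond learning. For certifying a bound on a random linear maximum, no efficient algorithm beats cutting planes by more than a logarithmic factor, apart from the additive term in $\varepsilon$. It follows that hardness of certification for any one tame distribution implies hardness, with the same loss, for independent signs.

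The running time is a large polynomial, and we make no claim of practicality. For a single cost function fixed in advance, cost-proportionate rejection sampling remains simpler and uses fewer examples. Our relaxation is also defined on a given set of points, so classifying a new point requires running the construction again.

Two questions remain. The first is whether the logarithm can be removed. Without the efficiency requirement it can, by taking $K=\mathrm{conv}H$ and applying the Bernoulli and majorizing measure theorems [5, 17]. The second concerns classes of deterministic classifiers. Theorem 2.1 covers them, but the lower bound in Theorem 3.5 uses randomized ones, and we have not shown that the exponent $1/3$ is needed without them.
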